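\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[Increments for log-concave vectors]{Exact limits for the oscillation modulus of the empirical process of a log-concave vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stute's law for the oscillation modulus is known to hold, in probability, for uniform spacings, which are the coordinates of a random point of a simplex. We replace the simplex by an arbitrary isotropic log-concave law on $\R^n$, or more generally by one whose correlation matrix is well conditioned apart from boundedly many small eigenvalues. The coordinates are reduced to uniform variables, and their empirical process is considered on a compact subinterval of $(0,1)$. For an absolute constant $A$ and windows $(\log n)^A/n\le a\le(\log n)^{-A}$, its modulus is at most $(1+o_P(1))(2a\log(1/a))^{1/2}$, the value for independent data. This value is always attained if $a\le n^{-1/5}(\log n)^{-A}$. The exponent $1/5$ is optimal.
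\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Let $X=(X_1,\dots,X_n)$ have continuous marginal distribution functions $F_i$, and put $U_i=F_i(X_i)$. The reduced empirical process of $X$ is
\[
\alpha_n(u)=n^{-1/2}\sum_{i=1}^n\big(\1\{U_i\le u\}-u\big).
\]
Fix $0<\eps<1/2$, let $J=[\eps,1-\eps]$, and define
\[
\omega_n(a)=\sup_{u,v\in J,\ |u-v|\le a}|\alpha_n(u)-\alpha_n(v)|,\qquad
\mathcal K_n(a)=\frac{\omega_n(a)}{(2a\log(1/a))^{1/2}}.
\]
For independent coordinates, Stute \cite{St} proved that $\mathcal K_n(a_n)\to1$ when $\log\log n\ll\log(1/a_n)\ll na_n$. Mason, Shorack and Wellner \cite{MSW} treated the two ends of this range.

Lo \cite{Lo1} obtained the same limits in probability, on all of $[0,1]$, for the non-overlapping $k$-spacings of a uniform sample. There $k$ is fixed or grows slowly. See \cite{ABH,BN,Lo2} for related approximations. Lo's proof writes the spacings as independent gamma variables divided by their sum. Wu's results \cite{Wu} on oscillations under dependence also use a representation by independent variables.

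The vector of $k$-spacings has another property: its law is log-concave. We ask how much of Stute's law follows from this alone. Known concentration inequalities do not answer the question. Under a logarithmic Sobolev inequality and a bound on the marginal density, Bobkov and G\"otze \cite{BG} bound the Kolmogorov distance by about $n^{-1/3}$, whereas the increments in question are $o(n^{-1/2})$.

For each $n$, let $X$ be a log-concave vector in $\R^n$ with nonconstant coordinates. It may be supported by an affine subspace. We assume, for an integer $\kappa\ge1$ independent of $n$:
\begin{itemize}
\item[(C)] all eigenvalues of the correlation matrix of $X$ are at most $\kappa$, and at most $\kappa$ of them are less than $1/\kappa$.
\end{itemize}
No symmetry, smoothness or mixing is required.

\begin{theorem}\label{t1}
There is an absolute constant $A$ with the following properties. Let $X$ be log-concave and satisfy (C), and let $(\log n)^A/n\le a_n\le(\log n)^{-A}$.

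\noindent(I) We have $\mathcal K_n(a_n)\le1+o_P(1)$.

\noindent(II) If $a_n\le n^{-1/5}(\log n)^{-A}$, then $\mathcal K_n(a_n)\to1$ in probability.

\noindent(III) There is a sequence of exchangeable log-concave vectors satisfying (C) for which $\mathcal K_n(a_n)\to0$ in probability whenever $a_n\ge n^{-1/5}(\log n)^{A}$.
\end{theorem}

Thus, in this range, log-concave dependence cannot increase the modulus to first order. It can decrease it only above the scale $n^{-1/5}$, up to logarithms. Part (I) comes from a tail bound with the same constant as for independent data.

\begin{theorem}\label{t2}
There is an absolute constant $A_0$ such that the following holds for $\eta>0$ and $n\ge n_0(\kappa,\eps,\eta)$. Let $X$ be log-concave and satisfy (C), let $(\log n)^{A_0}/n\le a\le(\log n)^{-A_0}$, and let $I_1,\dots,I_n\subset J$ be intervals of length at most $a$. Then, for $1\le x\le(\log n)^2$,
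\[
\PP\Big(\Big|\sum_{i=1}^n\big(\1\{U_i\in I_i\}-|I_i|\big)\Big|>(1+\eta)\sqrt{2nax}\Big)\le2e^{-x}.
\]
\end{theorem}

\begin{corollary}\label{c1}
Parts (I) and (II) of Theorem \ref{t1}, and Theorem \ref{t2}, apply to a uniform point of any isotropic convex body. They also apply, for any $k=k(n)$, to the $n$ non-overlapping $k$-spacings of a uniform sample of size $nk-1$, conditioned to lie in any permutation-invariant convex set of positive probability.
\end{corollary}

\begin{remark}
Neither half of (C) can be omitted. Listing each term of an independent sample twice multiplies the limit by $\sqrt2$. For $X_i=Z_i+Z_0$, with independent standard normal $Z_i$, the increments are of order at least $a\sqrt n$.

The endpoints of $[0,1]$ must also be excluded. Let $X_i=V_i-\bar V$, where the $V_i$ are independent and uniform and $\bar V$ is their mean. If $n^{-1/2}\ll a\to0$, then $\alpha_n(a)$ equals $\sqrt n\,\bar V+o_P(1)$ up to a deterministic term, so it does not tend to zero.
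\end{remark}

\begin{remark}
We do not determine the logarithmic factor at $n^{-1/5}$, and we do not cover the boundary regimes of \cite{MSW}. For unconditioned spacings with small $k$, the results of \cite{Lo1} on those regimes, on long windows and on the endpoints are not contained in ours.
\end{remark}

The proofs compare the law of $X$ with a perturbed law by running two reversed heat flows with the same Brownian motion. This construction comes from F\"ollmer \cite{Fo} and Lehec \cite{Le}. It is close to Eldan's stochastic localization \cite{El} and to the parallel coupling of Klartag and Lehec \cite{KL2}. The idea that convexity reduces a fluctuation bound to one estimate per coordinate underlies the $H^{-1}$ inequality of Klartag, extended in \cite{BK}. Here those estimates must be made asymptotically exact, for indicators and in the large deviation range. The scale $n^{-1/5}$ is familiar from log-concave density estimation \cite{DR}.

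Section 2 contains the technical lemmas and Section 3 the proofs of the results.

\section{Technical lemmas}

Throughout, $n$ is large and $\ell=\log n$. Constants $C,c>0$ may depend on $\kappa$, $\eps$ and other fixed parameters. We write $x\lesssim y$ if $x\le C\ell^{c_0}y$ with $c_0$ absolute. Put
\[
\beta=\ell^{-B},\qquad T=\beta^3,\qquad K=\ell^3,
\]
where $B\ge6$, so that $K\sqrt T\le\beta$. The exponents $c_0$ never depend on $B$, $A_0$ or $A$. These three absolute constants are chosen large, in that order.

We normalize the coordinates to have variance one. By interlacing, subvectors inherit (C). A point $s$ is \emph{central} for $X_i$ if $\PP(X_i\le s)\in J$. Since $\eps$ is arbitrary, statements about central points also hold within distance $o(1)$ of them. We use the following facts.

\smallskip
\noindent(F1) Marginals of log-concave functions are log-concave. A log-concave density on $\R$ with variance one is at most $1$. On the set of central points it is at least $c$, and its logarithm is $C$-Lipschitz. See \cite[Section 5]{LV}.

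\noindent(F2) A log-concave vector in $\R^k$ with nonsingular covariance $\Sigma$ has differential entropy at least $\frac12\log\det\Sigma-Ck$. This is the slicing theorem \cite{KL1} in the form given in \cite{BM}.

\noindent(F3) Let $\mu$ have a smooth positive log-concave density in dimension at most $n$, with covariance at most $3\kappa\,\mathrm{Id}$. If a probability measure $\nu$ satisfies $\nu\le e^H\mu$ with $H\ge1$, then $W_2(\nu,\mu)^2\le CH^2\ell$. Indeed, the Poincar\'e constant satisfies $C_P\le C\ell$ by \cite{Kl}, and $W_2^2\le2C_PH^2\operatorname{Var}_\mu(d\nu/d\mu)^{1/H}$ by \cite[Theorem 1.1]{Liu}. The dimension-free bound of \cite{BKL} is not needed.

\noindent(F4) Let $\mu=e^{-V}dx$ be as in (F3), and let $(P_0,P_1)$ be the $W_2$-optimal coupling of $\nu_0,\nu_1\le M\mu$. Then $(1-t)P_0+tP_1$ has law at most $M\mu$ for $0\le t\le1$, by the Jacobian inequality of \cite{Mc}. If $\nu_0=\mu$, then $\E\,\mathcal D_V(P_1,P_0)\le\Ent(\nu_1|\mu)$ by \cite{CE}. Here $\Ent$ is relative entropy and
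\[
\mathcal D_V(y,x)=V(y)-V(x)-\nabla V(x)\cdot(y-x).
\]

\begin{lemma}\label{l1}
Let $0<\eta<1$. There are $D$ and $k_0$, depending only on $\kappa$ and $\eta$, with the following property. Every log-concave vector of dimension $k\ge k_0$ with unit variances satisfying (C) has a subvector of dimension at least $(1-\eta)k$ whose density $f$ satisfies
\begin{equation}\label{per}
\|f(\cdot+te_i)-f\|_1\le D|t|\qquad\text{for all $i$ and $t$}.
\end{equation}
\end{lemma}

\begin{proof}
The principal minors of order $k-\kappa$ of the covariance matrix add up to an elementary symmetric function of its eigenvalues, which is at least $\kappa^{-k}$. So one of them is at least $(2\kappa)^{-k}$. By (F2), the corresponding subvector has entropy at least $-Ck$. Every subvector has entropy at most $Ck$.

As long as some coordinate has conditional entropy less than $-4C/\eta$ given the remaining ones, delete it. Each deletion raises the entropy by more than $4C/\eta$, so there are at most $\eta k/2$ deletions.

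Let $f$ be the density of what remains. Let $\varsigma$ be the conditional standard deviation of its $i$th coordinate given the others. The Gaussian entropy bound and Jensen's inequality give $\E\varsigma\ge c$. The function
\[
\Lambda(t)=\int\min\{f(x),f(x+te_i)\}\,dx
\]
is even and log-concave, with $\Lambda(0)=1$. Applying (F1) to the conditional densities gives $\int\Lambda\ge c\,\E\varsigma$. If $\lambda=-\Lambda'(0+)$, then $\Lambda(t)\le e^{-\lambda|t|}$, and hence $\lambda\le C$. The left side of \eqref{per} equals $2(1-\Lambda(t))$ and is subadditive in $t$. It is therefore at most $2\lambda|t|$.
\end{proof}

Property \eqref{per} is preserved by taking marginals and convolutions. Call a vector \emph{regular} if it has the form
\[
X=X^\circ+\sigma Z,\qquad e^{-\ell^3}\le\sigma\le1,
\]
where $Z$ is an independent standard Gaussian vector and $X^\circ$ is log-concave, of dimension at most $n$, with unit variances, and satisfies (C) and \eqref{per}.

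For the rest of this section $X$ is regular, $\mu=f\,dx=e^{-V}dx$ is its law, and $g_i=\partial_iV(X)$. Then $0\le\nabla^2V\le\sigma^{-2}\mathrm{Id}$ and $\E|g_i|\le D$. Also $\sigma g_i=\E[Z_i\mid X]$ is sub-Gaussian.

\begin{lemma}\label{l2}
If $s$ is central and $0<t\le\eps/2$, then $\E[|g_i|;\,|X_i-s|\le t]\le Ct$.
\end{lemma}

\begin{proof}
Write $x=(s,y)$ with $s=x_i$. Let $p$ and $F$ be the density and distribution function of $X_i$. The function
\[
\Lambda(s,t)=\int\min\{f(s,y),f(s+t,y)\}\,dy
\]
is log-concave and at most $\Lambda(s,0)=p(s)$. For $|t|=\eps/(4D)$ we have $\int(p(s)-\Lambda(s,t))\,ds\le\eps/8$. Hence $\Lambda(\cdot,t)\ge c$ at some point of $F^{-1}[\eps/4,\eps/2]$ and at some point of $F^{-1}[1-\eps/2,1-\eps/4]$, and so everywhere between them.

For $s$ in this range, concavity of $\log\Lambda$ in $t$ gives $p(s)-\Lambda(s,t)\le C|t|$. Letting $t\to0$ from both sides, Fatou's lemma gives $\int|\partial_if(s,y)|\,dy\le C$. Integrate in $s$.
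\end{proof}

For $0<\tau\le T$ put $Y=X+\sqrt\tau Z'$, with $Z'$ a new standard Gaussian vector. We write $\E_\tau,\PP_\tau,\Cov_\tau$ for conditioning on $Y$, and $p_\tau$ for the conditional density of $X_i$. This density is log-concave, and
\begin{equation}\label{score}
\bar g(s):=\E[g_i\mid Y,X_i=s]=-(\log p_\tau)'(s)-(s-Y_i)/\tau .
\end{equation}
By (F1), $p_\tau(s)e^{(s-Y_i)^2/2\tau}$ is log-concave. Hence $\bar g$ is nondecreasing.

\begin{lemma}\label{l3}
Outside a set of values of $Y$ of probability at most $2e^{-\ell^4}$, if $Y_i$ is central then
\[
|(\log p_\tau)'(s)|\lesssim\tau^{-1/2}\qquad\text{for }|s-Y_i|\le2K\sqrt\tau .
\]
\end{lemma}

\begin{proof}
Put $h=\ell^4$. Let $\mathcal A$ be the set of $y$ such that $y_i$ is central and $\PP(Z_i'\le-3K\mid Y=y)<e^{-\lambda}$. We show that $\PP(Y\in\mathcal A)<e^{-h}$ for a suitable $\lambda\lesssim1$.

Suppose not. Let $\mathcal Z_x=\{z:x+\sqrt\tau z\in\mathcal A,\ |z_i|\le K\}$. The set of $x$ with $\PP(Z'\in\mathcal Z_x)\ge e^{-h}/4$ has $\mu$-measure at least $e^{-h}/4$. Let $\nu_0$ be $\mu$ conditioned on this set. Let $\nu_1$ be $\mu$ conditioned on $x_i$ exceeding its $(1-\eps/2)$-quantile.

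In the optimal coupling $(P_0,P_1)$, the $i$th coordinate of $P_1-P_0$ is at least $\eps/4$, and $\E|P_1-P_0|^2\lesssim1$ by (F3). Put $v=16K\eps^{-1}(P_1-P_0)$. Then $v_i\ge4K$, and $|v|\le R$ with probability at least $1/2$, for some $R\lesssim1$ independent of $\lambda$. By (F4), $P_0+\sqrt\tau v$ has law at most $4e^h\mu$.

Let $\Pi(x)=\PP(x+\sqrt\tau Z'\in\mathcal A,\ Z_i'\le-3K)$. For fixed $x$ and $v$ with $v_i\ge4K$, the Cauchy--Schwarz inequality gives
\[
\Pi(x+\sqrt\tau v)\ge\PP(Z'\in\mathcal Z_x-v)\ge\PP(Z'\in\mathcal Z_x)^2e^{-|v|^2}.
\]
Therefore $e^{-\lambda}\ge\int\Pi\,d\mu\ge e^{-3h-R^2}/128$. This is false for $\lambda=3h+R^2+5$.

Now let $Y\notin\mathcal A$ with $Y_i$ central, and let $|s-Y_i|\le2K\sqrt\tau$. If $(\log p_\tau)'(s)=-r<0$, log-concavity gives
\[
e^{-\lambda}\le\PP_\tau(X_i\ge s+K\sqrt\tau)\le e^{-rK\sqrt\tau}.
\]
So $r\lesssim\tau^{-1/2}$. The other sign is symmetric.
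\end{proof}

\begin{lemma}\label{l4}
Let $s_i$ be central and $n^{-1}\le a\le\beta$. Define
\[
\pi_i(\tau)=\sup_I\PP_\tau(X_i\in I),\qquad
\rho_i(\tau)=\sup_I\big|\E_\tau[g_i;\,X_i\in I]\big|+\pi_i(\tau)|\E_\tau g_i|,
\]
the suprema being over intervals $I\subset[s_i-2\beta,s_i+2\beta]$ of length at most $a$. Then
\[
\E\pi_i^2\lesssim1\wedge\frac{a^2}\tau,\qquad
\E\rho_i^2\lesssim\frac\beta{\sqrt\tau}\Big(1\wedge\frac{a^2}\tau\Big).
\]
In particular, $\int_0^T\E\pi_i^2\,d\tau\lesssim a^2$ and $\int_0^T\E\rho_i^2\,d\tau\lesssim\beta a$.
\end{lemma}

\begin{proof}
The exceptional set of Lemma \ref{l3} and the event $|Z_i'|>K$ contribute at most $C\sigma^{-2}e^{-\ell^4/2}$ to these second moments, by Cauchy--Schwarz. This is negligible. Apart from these contributions, $\pi_i$ and $\rho_i$ vanish off the event $\mathcal E$ that $|Y_i-s_i|\le3\beta$ and the bound of Lemma \ref{l3} holds. Put
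\[
\Gamma=\1_{\mathcal E}\int_{|s-Y_i|\le2K\sqrt\tau}|\bar g(s)|\,p_\tau(s)\,ds .
\]
By \eqref{score}, $\Gamma\lesssim\tau^{-1/2}$. By Lemma \ref{l2}, $\E\Gamma\le\E[|g_i|;\,|Y_i-s_i|\le3\beta]\le C\beta$. Thus $\E\Gamma^2\lesssim\beta\tau^{-1/2}$.

On $\mathcal E$, let $|s-Y_i|\le K\sqrt\tau$. Then $p_\tau\ge p_\tau(s)/e$ on $[s-r,s+r]$, for some $r\le\sqrt\tau$ with $1/r\lesssim\tau^{-1/2}$. By monotonicity, $|\bar g|\ge|\bar g(s)|$ on one half of this interval. Hence
\[
p_\tau(s)\lesssim\tau^{-1/2},\qquad|\bar g(s)|\,p_\tau(s)\lesssim\tau^{-1/2}\Gamma .
\]
Up to the negligible terms, this gives $\pi_i\lesssim1\wedge(a/\sqrt\tau)$ and $\rho_i\lesssim(1\wedge(a/\sqrt\tau))\Gamma$.
\end{proof}

Next let $Y(t)=X+W_{T-t}$ for $0\le t\le T$, where $W$ is an independent Brownian motion, and let $(\mathcal F_t)$ be the filtration of $Y$. With $\tau=T-t$, the law of $X$ given $\mathcal F_t$ is $\PP_\tau$.

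\begin{lemma}\label{l5}
Let $\nu\le e^H\mu$ be a probability measure, with $1\le H\le\ell^2$. There is an adapted absolutely continuous process $w$ such that $\tilde X=X+w(T)$ has law $\nu$,
\begin{equation}\label{energy}
\E\int_0^T|\dot w|^2dt+\sigma^2\,\E|\nabla V(\tilde X)-\nabla V(X)|^2\le2H,
\end{equation}
and $\sum_i\E\sup_tw_i(t)^2\lesssim1$.
\end{lemma}

\begin{proof}
Let $\mu_\tau=e^{-V_\tau}dx$ and $\nu_\tau$ be the convolutions of $\mu$ and $\nu$ with $N(0,\tau\mathrm{Id})$, and let $h_\tau=d\nu_\tau/d\mu_\tau\le e^H$. By time reversal \cite{Fo}, $dY=-\nabla V_\tau(Y)\,dt+d\mathsf B$ for an $(\mathcal F_t)$-Brownian motion $\mathsf B$.

Let $\tilde Y(0)$ be the image of $Y(0)$ under the optimal map from $\mu_T$ to $\nu_T$, and solve
\[
d\tilde Y=(u-\nabla V_\tau(\tilde Y))\,dt+d\mathsf B,\qquad u=\nabla\log h_\tau(\tilde Y).
\]
This is the time reversal equation for $\nu$, and its drift is smooth for $t<T$. So it has a strong solution with $\tilde Y(t)\sim\nu_\tau$, continuous up to $T$. The process $\log h_\tau(\tilde Y)$ is at most $H$ and has drift $|u|^2/2$. Hence
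\begin{equation}\label{db}
\Ent(\nu_T|\mu_T)+\tfrac12\E\int_0^T|u|^2dt\le H .
\end{equation}

Put $w=\tilde Y-Y$ and $\delta=\nabla V_\tau(\tilde Y)-\nabla V_\tau(Y)$, so that $\dot w=u-\delta$. We have $\partial_\tau V_\tau=\frac12\Delta V_\tau-\frac12|\nabla V_\tau|^2$. By It\^o's formula, $\nabla V_\tau(Y)$ is a martingale, and the drifts of $V_\tau(Y)$ and $V_\tau(\tilde Y)$ are
\[
-\tfrac12|\nabla V_\tau(Y)|^2\qquad\text{and}\qquad u\cdot\nabla V_\tau(\tilde Y)-\tfrac12|\nabla V_\tau(\tilde Y)|^2 .
\]
So $\mathcal D_{V_\tau}(\tilde Y,Y)$ has drift $u\cdot\delta-\frac12|\delta|^2=\frac12|u|^2-\frac12|\dot w|^2$. Its stochastic integrals are martingales, because $\nabla^2V_\tau$ is bounded. By (F4) and \eqref{db},
\[
\tfrac12\E\int_0^T|\dot w|^2dt+\E\,\mathcal D_V(\tilde X,X)\le H .
\]
Since $0\le\nabla^2V\le\sigma^{-2}\mathrm{Id}$, we have $\mathcal D_V(y,x)\ge\frac12\sigma^2|\nabla V(y)-\nabla V(x)|^2$. This proves \eqref{energy}. The last assertion follows from \eqref{energy} and $\E|w(0)|^2\lesssim1$, which is (F3).
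\end{proof}

Put $\hat w_i\equiv0$ if $|w_i(0)|>\beta$. Otherwise let $\hat w_i$ be $w_i$ stopped when $|w_i|$ reaches $\beta$. Then
\begin{equation}\label{stop}
\sum_i\PP(\hat w_i\not\equiv w_i)\lesssim\beta^{-2}.
\end{equation}

\begin{proposition}\label{p1}
Let $n^{-1}\le a\le\beta$. Let each $I_i$ be an interval of length at most $a$ containing a central point $s_i$, and put $N=\sum_i\1\{X_i\in I_i\}$. For $\nu$ as in Lemma \ref{l5},
\[
|\E_\nu N-\E N|\le\sqrt{2H\,\E N}+\mathcal R,\qquad
\mathcal R\lesssim\sqrt{na}\,\big(\beta^{1/2}+a^{1/2}\beta^{-3}\big)+\beta^{-2}.
\]
\end{proposition}

\begin{proof}
For $t<T$ and $|v|\le\beta$, put $\chi=\1\{X_i+v\in I_i\}$ and $q_i(t,y,v)=\E[\chi\mid Y(t)=y]$. Differentiating the Gaussian kernel gives $\partial_{y_i}q_i=\tau^{-1}\Cov_\tau(\chi,X_i)$. By \eqref{score}, the variable $g_i+(X_i-Y_i)/\tau$ has conditional mean zero, and
\begin{equation}\label{dv}
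\partial_vq_i=\E_\tau\big[\chi\,(g_i+(X_i-Y_i)/\tau)\big]=\partial_{y_i}q_i+\Cov_\tau(\chi,g_i).
\end{equation}
The last covariance is at most $\rho_i$ in absolute value.

Fix $|\theta|\le1$ and let $\varphi(q)=\log(1+(e^\theta-1)q)$. On $[0,1]$ we have $\varphi''=-(\varphi')^2$ and $|\varphi'|\le2|\theta|$. Put $Q_i(t)=q_i(t,Y(t),\hat w_i(t))$. For fixed $v$, $q_i(t,Y(t),v)$ is a martingale. Hence the drift of $\varphi(Q_i)$ is
\[
\varphi'\,\partial_vq_i\,\frac{d\hat w_i}{dt}-\tfrac12(\varphi')^2|\nabla_yq_i|^2
\le\tfrac12\dot w_i^2+2|\theta|\,\rho_i|\dot w_i| .
\]
Sum over $i$, integrate and take expectations. The first term gives at most $H$, by \eqref{energy}. The second gives $\lesssim|\theta|\sqrt{na\beta}$, by Lemma \ref{l4} and Cauchy--Schwarz.

As $t\to T$, $\varphi(Q_i(t))\to\theta\1\{\tilde X_i\in I_i\}$ in probability on $\{\hat w_i\equiv w_i\}$, since $\tilde X_i$ has no atoms. By \eqref{stop}, the complementary events cost $\lesssim|\theta|\beta^{-2}$.

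At $t=0$ we use $\varphi(q)\le(e^\theta-1)q$. The first equality in \eqref{dv} and Lemma \ref{l4} give $\E\sup_{|v|\le\beta}|\partial_vq_i(0,Y(0),v)|^2\lesssim a^2/T^2$. Hence $|\sum_i\E Q_i(0)-\E N|\lesssim\sqrt n\,a/T$. Altogether,
\[
\theta\,\E_\nu N\le(e^\theta-1)\E N+H+|\theta|\mathcal R
\]
with $\mathcal R$ of the stated size. Take $\theta=\pm\min\{1,\sqrt{2H/\E N}\}$. This gives the assertion with an extra term at most $3H$, which is absorbed in $\mathcal R$.
\end{proof}

The last lemma is needed only for Part (II). It says that the potential exerts a negligible force against fluctuations at scales below $n^{-1/5}$. Suppose that
\begin{equation}\label{range}
n^{-1/3}\ell^{-2}\le a\le n^{-1/5}\ell^{-A},\qquad\sigma=a/\ell^2,
\end{equation}
and put $m=na$, $L=1/\beta$, $b=aL$. Note that $a^{-2}\lesssim m$.

Write $g^\flat=\max\{-L,\min\{g,L\}\}$ and $g^\sharp=g-g^\flat$. Let $d_i=\partial_i[(\partial_iV)^\flat](X)$, which is nonnegative by convexity. Fix a smooth $\zeta$ with $\1_{[-1/2,1/2]}\le\zeta\le\1_{[-1,1]}$. Functions of one variable indexed by $i$ are evaluated at $X_i$ unless otherwise shown.

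\begin{lemma}\label{l6}
Assume \eqref{range}. Let the $s_i$ be central, put $\zeta_i(x)=\zeta((x-s_i)/b)$, and suppose that:
\begin{itemize}
\item[(i)] $\sum_i\E\zeta_id_i\le CnbL$;
\item[(ii)] $\xi_i$ is smooth, supported in $|x-s_i|\le Ca$, and satisfies $\int\xi_i=0$ and $|\xi_i''|\le C/a$;
\item[(iii)] $\nu=h\mu$ is a probability measure with $h\le e^{\ell^2}$, and for $|x_i-s_i|\le b$ the function $h$ is Lipschitz in $x_i$, with $\partial_ih=\lambda_ih$ and $|\lambda_i|\le\ell m^{-1/2}|\xi_i''|$.
\end{itemize}
Then $|\E_\nu\sum_i\xi_ig_i-\E\sum_i\xi_ig_i|\le\sqrt m$.
\end{lemma}

\begin{proof}
Use Lemma \ref{l5}, and let a tilde denote evaluation at $\tilde X$. Put $\delta_i=\tilde g_i-g_i$. Then
\begin{equation}\label{basic}
\E|\delta|^2\lesssim a^{-2},\qquad
\sum_i\PP(|\tilde X_i-s_i|\le t)\lesssim nt+t^{-2}\lesssim nt\quad(t\ge a).
\end{equation}
Also $|g_i|\lesssim1/a$, apart from a sub-Gaussian tail that is negligible below. We estimate in turn the sums $\Sigma_1,\Sigma_2,\Sigma_3$ of the expectations of the three terms in
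\[
\tilde\xi_i\tilde g_i-\xi_ig_i=(\tilde\xi_i-\xi_i)g_i^\sharp+\tilde\xi_i(\tilde g_i^\sharp-g_i^\sharp)+(\tilde\xi_i\tilde g_i^\flat-\xi_ig_i^\flat).
\]

\emph{First term.} Since $|\xi_i|\le Ca$, replacing $w_i$ by $\hat w_i$ costs $\lesssim\beta^{-2}$ in total. The function $\xi_i'$ has bounded variation. So, in the notation of Lemma \ref{l4} with $Ca$ in place of $a$,
\[
\big|\E_\tau[\xi_i'(X_i+v)g_i^\sharp]\big|\le C(\rho_i+L\pi_i)\qquad(|v|\le\beta).
\]
Move $v$ from $0$ to $\hat w_i(0)$, conditioning on $\mathcal F_0$. Then move it along $\hat w_i(t)$, conditioning on $\mathcal F_t$. Cauchy--Schwarz gives
\[
|\Sigma_1|\lesssim L\sqrt n\,a/T+\sqrt{m\beta}+\beta^{-2}.
\]

\emph{Second term.} We have $|\tilde g_i^\sharp-g_i^\sharp|\le|\delta_i|\1\{|g_i|>L/2\}+2\delta_i^2/L$. Put $t=aL^{1/3}$ and distinguish whether $|w_i(T)|\le t$. Lemma \ref{l2} gives
\[
\sum_i\PP(|\tilde X_i-s_i|\le Ca,\ |g_i|>L/2)\lesssim nt/L+t^{-2}\lesssim mL^{-2/3}.
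\]
By \eqref{basic}, $|\Sigma_2|\lesssim\sqrt m\,L^{-1/3}+1/(aL)\lesssim\sqrt m\,L^{-1/3}$.

\emph{Third term.} For smooth $\psi_i$ supported in $[s_i-b,s_i+b]$, integration by parts gives
\begin{equation}\label{ibp}
\E_\nu\big[\psi_i'g_i^\flat+\psi_id_i+\psi_ig_i^\flat(\lambda_i-g_i)\big]=0 .
\end{equation}
The compactly supported primitive of $\xi_i$ is at most $Ca^2\zeta_i$ in absolute value. Apply \eqref{ibp} to this primitive, use $d_i\ge0$, and then apply \eqref{ibp} to $\zeta_i$. We obtain
\begin{equation}\label{mono}
|\E_\nu\xi_ig_i^\flat|\le Ca^2\big(-\E_\nu\zeta_i'g_i^\flat+2L\,\E_\nu\zeta_i(|g_i|+|\lambda_i|)\big).
\end{equation}
The same holds for $\mu$, with $\lambda_i=0$. For $\mu$, \eqref{ibp} and (i) give $-\sum_i\E\zeta_i'g_i^\flat\le CnbL$. Moreover, \eqref{basic} and Lemma \ref{l2} give
\begin{align*}
\sum_i\E|\tilde\zeta_i'\tilde g_i^\flat-\zeta_i'g_i^\flat|
&\le\sum_i\E\big(|\tilde\zeta_i'||\delta_i|+L|\tilde\zeta_i'-\zeta_i'|\big)
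\lesssim\frac{\sqrt{nb}}{ab}+\frac{L\sqrt{nb}}{b^2},\\
\sum_i\E\tilde\zeta_i|\tilde g_i|
&\le\sum_i\E\tilde\zeta_i(|\delta_i|+|g_i|)\lesssim\frac{\sqrt{nb}}a+nb+\frac1{ab^2},
\end{align*}
and $\sum_i\E_\nu|\lambda_i|\lesssim\sqrt m/a$. In the first line we used that $|\tilde\zeta_i'-\zeta_i'|\le Cb^{-2}|w_i(T)|$, and that this difference vanishes unless $X_i$ or $\tilde X_i$ is within $b$ of $s_i$. In the second we distinguished whether $|w_i(T)|\le b$. Substituting in \eqref{mono},
\[
|\Sigma_3|\lesssim\sqrt m\,\big(L^2\sqrt{na^5}+L^{-1/2}+aL^{3/2}\big).
\]
For $B$ and then $A$ large, all three sums are $o(\sqrt m)$.
\end{proof}

\section{Proofs of the results}

\begin{proof}[Proof of Theorem \ref{t2}]
Apply Lemma \ref{l1} with a small $\eta'$, then apply it to the discarded coordinates, and so on. This splits the coordinates into $O(\ell)$ groups satisfying \eqref{per}, of sizes at most $(\eta')^jn$ for $j\ge0$, and a remainder of bounded size.

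Let $N=\sum_i\1\{U_i\in I_i\}$, and let $\mathcal A$ be an event of probability at least $e^{-x}$. Add $\sigma Z$ to $X$, with $\sigma=e^{-\ell^3}$. This changes the count with probability at most $Cn\sigma$, which is negligible even given $\mathcal A$. Each group is now regular, and the intervals $F_i^{-1}(I_i)$ have length at most $Ca$. Apply Proposition \ref{p1} to each group, with $\nu$ its law given $\mathcal A$, and sum. For $B$ and then $A_0$ large, and $\eta'$ small,
\begin{equation}\label{cond}
|\E[N\mid\mathcal A]-\E N|\le\frac{\sqrt{2nax}}{1-\sqrt{\eta'}}+o(\sqrt{na})\le(1+\eta)\sqrt{2nax}.
\end{equation}
Taking for $\mathcal A$ either tail event in the theorem shows that it has probability less than $e^{-x}$.
\end{proof}

We record a consequence. Suppose that $\psi_i$ has total variation at most $1$ and vanishes outside an interval of length $O(a)$ containing a central point. On that interval it is a difference of two monotone functions with values in $[0,1]$, each of which is an average of indicators of intervals. Averaging \eqref{cond} gives, for $a$ in the range of Theorem \ref{t1},
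\begin{equation}\label{bv}
\PP\Big(\Big|\sum_i(\psi_i(X_i)-\E\psi_i(X_i))\Big|>C\sqrt{nax}\Big)\le2e^{-x},\qquad1\le x\le\ell^2 .
\end{equation}
From now on $a=a_n$ and $m=na$. Constant factors in the ranges of $a$ do not matter, since $A$ may be increased.

\begin{proof}[Proof of Part (I) of Theorem \ref{t1}]
We use Theorem \ref{t2} with $\eps/2$ in place of $\eps$. Fix $0<\eta<1$. Choose powers of two $\lambda_0\in[\ell^{A_0}/n,2\ell^{A_0}/n)$ and $\lambda_1\in(\eta a/2,\eta a]$.

Apply the theorem with $x=3\log(1/\lambda)$ to the dyadic intervals of each length $\lambda\in[\lambda_0,\lambda_1]$. Apply it with $x=(1+\eta)\log(1/a)$ to the $O(1/a)$ intervals of length at most $(1+\eta)a$ with endpoints in $\lambda_1\mathbb Z$. The total probability of failure tends to zero.

Given an interval of length at most $a$, round its endpoints down to $\lambda_1\mathbb Z$. Each rounding error consists of at most one dyadic interval of each length, and part of an interval of length $\lambda_0$. That part contributes $O(n\lambda_0)=o(\sqrt m)$ to the centered count, if $A>2A_0$. Summing over the dyadic lengths gives $\mathcal K_n(a)\le(1+\eta)^2+C\sqrt\eta+o(1)$, with $C$ absolute. Let $\eta\to0$.
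\end{proof}

\begin{proof}[Proof of Part (II) of Theorem \ref{t1}]
By Lemma \ref{l1}, we obtain \eqref{per} after deleting $\lceil\eta n\rceil$ coordinates. By Part (I), these contribute at most $\sqrt\eta+o_P(1)$ to $\mathcal K_n(a)$. So we may assume that $X$ itself has a density $f$ satisfying \eqref{per}. Let $p_i=F_i'$. Passing to subsequences, it suffices to treat two cases.

\smallskip
\noindent\emph{Case 1: $a\le n^{-1/3}\ell^{-2}$.} Put
\[
r_i(x)=\sup\{t\le1:\ f(x+te_i)\wedge f(x-te_i)\ge f(x)/e\}.
\]
By \eqref{per}, $\PP(r_i<t)\le4Dt$ for $t\le1$. Truncating $1/r_i$ at $n^2$ and using Markov's inequality, we get $\sum_i1/r_i\le n\ell^2$ with probability tending to one. By log-concavity,
\begin{equation}\label{cross}
f(x+z)\ge f(x)/e\qquad\text{if }\sum_i|z_i|/r_i(x)<1 .
\end{equation}

Fix $0<\gamma'<\gamma<1$ and $0<\eta<1-\gamma^2$, and put $\varrho=\gamma\sqrt{2\log(1/a)/m}$. Choose $M\asymp1/a$ disjoint intervals $J_j\subset J$ of length $a/\eta$. Let $I_j$ and $I_j^+$ be the initial segments of $J_j$ of lengths $a$ and $(1+\varrho)a$. Write $N(I)$ for the number of $U_i$ in $I$.

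Call $j$ \emph{suitable} for $x$ if $\sum_{i:U_i\in J_j}1/r_i\le4n\ell^2/M$, and $N(I_j^+)$ and $N(J_j)$ are within $\sqrt m\,\ell^{1/4}$ of their means. By Theorem \ref{t2} and Markov's inequality, at least $M/2$ indices are suitable, with probability tending to one.

Let $\Theta_j$ act on each $U_i$ by the increasing bijection that fixes the complement of $J_j$, maps $I_j^+$ affinely onto $I_j$, and is affine on $J_j\setminus I_j^+$. Suppose that $j$ is suitable for $x$, and let $z=\Theta_jx-x$. Then
\[
\sum_i|z_i|/r_i\le C\varrho a\,m\ell^2=o(1),
\]
so \eqref{cross} applies. In the variables $U_i$, the logarithm of the Jacobian of $\Theta_j$ is
\[
-N(I_j^+)\log(1+\varrho)-N(J_j\setminus I_j^+)\log\Big(1-\frac{\eta\varrho}{1-\eta}\Big)
=-\frac{m\varrho^2}{2(1-\eta)}+o(\ell).
\]
Returning to the variables $x_i$ changes it by $O(\sum_i|z_i|)=o(1)$, by (F1). Hence
\[
\PP(X\in\Theta_jE)\ge a^{\gamma^2/(1-\eta)+o(1)}\,\PP(X\in E)
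\]
for every set $E$ on which $j$ is suitable.

Let $\mathcal A$ be the set where $N(I_j)\le m+\gamma'\sqrt{2m\log(1/a)}$ for all $j$, and let $\mathcal A_j$ be the part of $\mathcal A$ where $j$ is suitable. On $\Theta_j\mathcal A_j$ this inequality fails for $j$ and for no other index. So these images are disjoint, and
\[
1\ge a^{\gamma^2/(1-\eta)+o(1)}\,\frac M2\,\big(\PP(X\in\mathcal A)-o(1)\big).
\]
Thus $\PP(X\in\mathcal A)\to0$, and $\mathcal K_n(a)\ge\gamma'$ with probability tending to one.

\smallskip
\noindent\emph{Case 2: $a\ge n^{-1/3}\ell^{-2}$.} Call the given vector $X^\circ$; the symbols $F_i,p_i,U_i,\omega_n$ continue to refer to it. Put $X=X^\circ+\sigma Z$ with $\sigma=a/\ell^2$. This vector is regular and satisfies (C). We use the notation of Lemma \ref{l6}.

Fix $\gamma,\eta\in(0,1)$. Choose a smooth even $\chi_1$, supported in $[-1/2,1/2]$ and nonincreasing on $[0,\infty)$, with $\chi_1(0)=1$ and $\|\chi_1\|_2\ge1-\eta$. Put $\chi(x)=\chi_1(x)-\eta\chi_1(\eta x)$. Then $\int\chi=0$ and $\|\chi\|_2\ge(1-\eta)(1-\sqrt\eta)$.Choose $\asymp1/b$ points $u_j$, spaced by $3b$, in the middle half of $J$. Put $s_{ij}=F_i^{-1}(u_j)$. For each $i$, the intervals $[s_{ij}-b,s_{ij}+b]$ are disjoint. Since $\E d_i=\E g_ig_i^\flat\le LD$, at least half of the $j$ satisfy (i). Keep only these; their number is $M=a^{-1+o(1)}$.

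Let $\xi_{ij}$ be the compactly supported primitive of $x\mapsto\chi(p_i(s_{ij})(x-s_{ij})/a)$. It is odd about $s_{ij}$, so (ii) holds. Define
\[
S_j=\sum_i(\xi_{ij}'-\E\xi_{ij}'),\qquad Q_j=-\sum_i\xi_{ij}\xi_{ij}'',\qquad
v=m\|\chi\|_2^2,\qquad r=\gamma\sqrt{2v\log(1/a)} .
\]
Then $\E Q_j\sim v$. Both $S_j$ and $Q_j$ are $O(n)$, and by \eqref{bv},
\begin{equation}\label{SQ}
|S_j|+|Q_j-\E Q_j|\le C\ell\sqrt m\quad\text{outside probability }4e^{-\ell^2}.
\end{equation}

We claim that $\PP(\max_jS_j<r)\to0$. Suppose that this probability exceeds some $c>0$ along a subsequence. Let $\mathcal G_j=\{S_k<r\text{ for all }k\ne j\}$. The events $\mathcal G_j\cap\{S_j\ge r\}$ are disjoint, so one of them has probability at most $1/M$. Fix this $j$ and drop the index. For $0\le\theta\le2r/v$ let
\[
d\nu^\theta=\1_{\mathcal G}\,e^{\theta(S\wedge r)-\Psi(\theta)}d\mu ,
\]
where $\Psi(\theta)$ normalizes. By \eqref{SQ}, $\nu^\theta\le e^{C\ell^{3/2}}\mu$. So (iii) holds, with $\lambda_i=\theta\xi_i''\1\{S<r\}$, and the exceptional event in \eqref{SQ} remains negligible under $\nu^\theta$.

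Integration by parts gives $\E_{\nu^\theta}\xi_i'=\E_{\nu^\theta}\xi_i(g_i-\lambda_i)$ and $\E\xi_i'=\E\xi_ig_i$. Therefore, by Lemma \ref{l6},
\[
\E_{\nu^\theta}S=\theta\,\E_{\nu^\theta}[Q;\,S<r]+O(\sqrt m).
\]
Let $[0,\theta_*]$ be the largest initial segment of $[0,2r/v]$ on which $\nu^\theta(S\ge r)\le1/\ell$. It contains $0$. On this segment,
\[
\Psi'(\theta)=\E_{\nu^\theta}(S\wedge r)\ge\theta v-o(r),\qquad\text{so}\qquad\Psi(\theta)\ge\theta^2v/2-o(\ell).
\]
Consequently
\[
\nu^{\theta_*}(S\ge r)\le e^{\theta_*r-\Psi(\theta_*)}/M\le a^{1-\gamma^2+o(1)}<1/\ell .
\]
By continuity, $\theta_*=2r/v$. Then $\Psi'(\theta_*)\ge2r-o(r)$, contradicting $\Psi'\le r$. The claim is proved.

It remains to remove the noise. The sum $S_j^\circ=\sum_i\chi((U_i-u_j)/a)$ is centered. Condition on $Z$, with $\max_i|Z_i|\le\ell$. Then $S_j-S_j^\circ$ is, up to a constant, a sum of functions of the $X_i^\circ$ with supports of length $O(a)$ and total variation $O(\sigma\ell/a+a)=O(1/\ell)$. By \eqref{bv}, it is within $o(\sqrt m)$ of $\E[S_j\mid Z]$, outside probability $2n^{-2}$. Next, $\E[S_j\mid Z]$ is a sum of independent centered terms of size $O(a)$. By Hoeffding's inequality it is $O(a\sqrt{n\ell})$, outside probability $2n^{-2}$. Hence $\max_j|S_j-S_j^\circ|=o_P(\sqrt m)$.

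Finally, $\chi_1$ is an average of indicators of intervals of length at most $1$, so
\[
S_j^\circ\le\sqrt n\,\big(\omega_n(a)+\eta\,\omega_n(a/\eta)\big).
\]
Part (I), applied to $a/\eta$, gives $\mathcal K_n(a)\ge\gamma\|\chi\|_2-\sqrt\eta-o_P(1)$. Let $\eta\to0$ and $\gamma\to1$.
\end{proof}

\begin{proof}[Proof of Part (III) of Theorem \ref{t1}]
We prescribe the law of the spacings of $X$. For $x$ with $\sum_ix_i=0$, let $y_1\le\dots\le y_n$ be its ordered coordinates, and put
\[
c_j=j(n-j)/n,\qquad E_j=c_j(y_{j+1}-y_j)\qquad(1\le j<n).
\]
Let $d=\lceil n^{4/5}\rceil$ and $q=\lceil d/\beta\rceil$. Divide the indices into consecutive blocks $\mathcal B$ of length $q$, leaving fewer than $q$ indices at the end.

On each block use the same weights $\chi_j\in[0,1]$. They vanish at the first two and last two indices, equal $1$ at distance more than $d$ from the ends, and have first and second differences $O(d^{-1})$ and $O(d^{-2})$. With $\theta=c(d/n)^2\asymp d^{-1/2}$, let $X$ have density proportional to $e^{-V}$ on the hyperplane, where
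\[
V(x)=\sum_jE_j+\theta\sum_{\mathcal B}\Big|\sum_{j\in\mathcal B}\chi_j(E_j-1)\Big| .
\]

This $V$ is a maximum, over one sign per block, of functions
\[
\text{const}+\sum_j(c^*_{j-1}-c^*_j)\,y_j,\qquad c^*_j=c_j(1\pm\theta\chi_j),\quad c^*_0=c^*_n=0 .
\]
The second differences of $c_j$ equal $-2/n$, and those of $c_j\chi_j$ are $O(n/d^2)$. So $c^*$ is concave if $c$ is small. The coefficients of the $y_j$ are then nondecreasing, and by the rearrangement inequality each such function is a maximum of affine functions of $x$. Thus $X$ is log-concave and exchangeable. Its correlation matrix has eigenvalues $0$ and $n/(n-1)$, so (C) holds.

The blocks of variables $E_j$ are independent and identically distributed. Each consists of independent standard exponentials reweighted by $e^{-\theta|S|}$, where $S=\sum_{\mathcal B}\chi_j(E_j-1)$. Before reweighting, $S$ is centered and log-concave, with variance between $1$ and $q$. Hence the normalizing constant is at least $c/\sqrt q\ge1/n$.

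All the following bounds hold outside probability $O(n^{-10})$. The reweighting gives $|S|\le\ell^2/\theta\lesssim\sqrt d$. Bernstein's inequality survives the loss of a factor $n$. It shows that $|\sum_{\mathcal B}(1-\chi_j)(E_j-1)|\lesssim\sqrt d$, and that the partial sums of $E_j-1$ within a block, or over the leftover indices, are $\lesssim\sqrt q$.

Let $\bar e=1+o(1)$ be the expected average of the $E_j$ over a block. Hoeffding's inequality for the truncated block sums gives
\begin{equation}\label{sums}
\Big|\sum_{i\le k<j}(E_k-\bar e)\Big|\lesssim\sqrt{\beta(j-i)}+\sqrt q\qquad\text{for all }i<j .
\end{equation}
Now $y_j=\sum_{k<j}E_k/(n-k)-\sum_{k\ge j}E_k/k$. Write
\[
y_j=\bar e\log\frac j{n-j}+\frac{R_j}n .
\]
For $i/n$ and $j/n$ in a compact subinterval of $(0,1)$, summation by parts shows that $|R_j|\lesssim\sqrt n$, and that $|R_j-R_i|$ obeys the bound in \eqref{sums}.

Let $G(x)=(1+e^{-x/\bar e})^{-1}$, and let $N(x)$ be the number of coordinates at most $x$. For bounded $x$ and $j=N(x)$, Taylor's formula gives
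\[
\Big|N(x)-nG(x)+\frac{j(n-j)}{n^2\,\bar e}\,R_j\Big|\lesssim\sqrt q .
\]
Taking expectations, $|F_1-G|\lesssim n^{-1/2}$ on bounded sets. So a subinterval of $F_1^{-1}(J)$ of $F_1$-measure at most $a$ contains $O(m)$ coordinates. The increment of $N-nG$ over any such interval is therefore
\[
\lesssim\sqrt{\beta m}+\sqrt q+a\sqrt n .
\]
Taking expectations again, the same bound holds for $n(F_1-G)$, and hence for $N-nF_1$. If $n^{-1/5}\ell^A\le a\le\ell^{-A}$, this bound is $o(\sqrt m)$ for $B$ and then $A$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
An isotropic vector satisfies (C) with $\kappa=1$. The $k$-spacings have the Dirichlet law with parameters $(k,\dots,k)$. This law is log-concave and exchangeable, and both properties survive the conditioning. Since the sum of the coordinates is constant, the correlation matrix has eigenvalues $0$ and $n/(n-1)$, the first being simple. So (C) holds with $\kappa=2$.
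\end{proof}

\end{document}
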